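# A sharp limit on the number of views for subspace learning with the product of projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint subspace of multi-view data can be estimated by the leading singular vectors of the product of the views' estimated projections, averaged over all orders of multiplication. Sergazinov, Taeb and Gaynanova proposed this estimator and bounded its error. We determine how far that guarantee can be improved. Suppose that each of $K$ views is estimated with error at most $\varepsilon$, and that the individual subspaces have separation $\theta$. When the joint rank is at least two, there is a sharp threshold at $K\varepsilon^2=\{1+o(1)\}\log(K\theta)$. Below it, the estimator attains the minimax error $\varepsilon/\sqrt\theta$ and is asymptotically equivalent to averaging the projections. Above it, its worst-case error is at least 45 degrees, while the average remains optimal. When the joint rank is one, the estimator is optimal for every $K$. Breakdown also occurs under Gaussian noise, where adding views can drive the error of the product to its maximum and the error of the average to zero. The main tool is a dimension-free approximation of a symmetrized product by a matrix exponential.

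## 1. Introduction

When several sets of features are measured on the same subjects, a basic task is to find the variation common to all of them. In the model of Lock et al. (2013), this variation spans the intersection of the views' signal subspaces. Spectral methods estimate each signal subspace separately and then combine the resulting projection matrices.

Feng et al. (2018) combine the projections by averaging them. Sergazinov et al. (2024) multiply them, observing that for two views this doubles the spectral gap between joint and individual directions. For $K$ views they average the product over all $K!$ orders, and bound the error of its leading singular subspace by the Davis–Kahan theorem (their Appendix A.5).

That bound leaves two questions open. How much noise can the product tolerate? Does its wider gap become an advantage when there are many views? We answer both with matching upper and lower bounds.

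### 1.1 Our contributions

Let $\varepsilon$ bound the error of each estimated projection, let $\theta$ be the spectral gap of the average of the true projections, and put $L=\log(e+K\theta)$.

Our main result locates the point at which the product breaks down. If $K\varepsilon^2\le L-2\log L$, its error is $O(\varepsilon/\sqrt\theta)$, which no estimator can improve (Theorem 3.2). If $K\varepsilon^2\ge L+4\log L$, with $L$ large and joint rank at least two, its worst-case error is at least 45 degrees (Theorem 3.3). The tolerable squared error per view is therefore of order
$$
\frac{\log(1+K\theta)}{K}\quad\text{for the product},\qquad \theta\quad\text{for the average}.
$$
The failure occurs even when all ranks are known and there are no individual signals.

We also show that two joint directions are needed for it. With joint rank one, the product has optimal error for every $K$, although its leading eigenvalue may be exponentially small.

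Finally, we find the exact number of views at which the product fails under Gaussian noise, for two joint components of unequal strength (Theorem 3.4).

### 1.2 Related works

The average of projections has a detailed theory. Yang and Ma (2025) give upper and minimax lower bounds under Gaussian noise in terms of the same parameter $\theta$, and the factor $\theta^{-1/2}$ appears in their first-order term. Li and Lyu (2025) study reweighting of heterogeneous views. Song et al. (2026) give a minimax optimal, bias-corrected estimator for two views. To our knowledge, the bound of Sergazinov et al. (2024) is the only earlier guarantee for the $K$-view product.

Symmetrized products also describe sampling without replacement in optimization. Recht and Ré (2012) conjectured a norm inequality for them, which Lai and Lim (2020) and De Sa (2020) disproved. Related inequalities are given by Albar et al. (2017), Liu (2026) and Peng (2026). Contraction rates for projections are studied by Sun et al. (2020) and in arXiv:2612.09654. That literature concerns norms and extreme eigenvalues, whereas we need small interior eigenvalues and their eigenvectors. Our proof yields a noiseless contraction bound along the way, for which we claim no novelty.

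We borrow several ideas. De Sa (2020) used perturbations that sum to zero to produce negative eigenvalues in a symmetrized product, and our example uses the same effect. We turn contractions into projections by the dilation of Halmos (1950). Enforcing distinct indices with commuting nilpotent variables is a standard device. The telescoping estimate in Appendix A.3 is of the kind used for quantum union bounds (Gao, 2015).

## 2. Model

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mathcal A}$ for the projection onto a subspace $\mathcal A$. For a projection $\Pi$, let $\Pi^\perp=I-\Pi$. A positive contraction is a symmetric matrix with $0\preceq A\preceq I$. The symmetrized product is
$$
\operatorname{sym}(A_1,\dots,A_K)=\frac1{K!}\sum_{\pi}A_{\pi(1)}\cdots A_{\pi(K)},
$$
where $\pi$ ranges over all permutations. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute. In particular, they do not depend on the ambient dimension or on any rank.

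### 2.2 Setup

We observe $Y_k=X_k+Z_k\in\mathbb R^{n\times p_k}$ for $k=1,\dots,K$, where $K\ge2$. The signal subspaces are $\operatorname{col}(X_k)=\mathcal J\oplus\mathcal I_k$ with $\mathcal J\perp\mathcal I_k$. The joint rank $r=\dim\mathcal J\ge1$ is known. Let $P_k$ project onto $\operatorname{col}(X_k)$, and let $\widehat P_k$ project onto an estimate of it.

**Assumption 1** (Separation). For some $\theta\in(0,1]$, we have $\|K^{-1}\sum_kP_{\mathcal I_k}\|\le1-\theta$.

**Assumption 2** (Accuracy of each view). For some $\varepsilon\in(0,1)$, we have $\|\widehat P_k-P_k\|\le\varepsilon$ for all $k$.

Throughout, we abbreviate
$$
\lambda=K\varepsilon^2,\qquad \Lambda=K\theta,\qquad \delta=\varepsilon/\sqrt\theta,\qquad L=\log(e+\Lambda).
$$

The *product estimator* $\widehat{\mathcal J}$ is spanned by the $r$ leading singular vectors of $\widehat S=\operatorname{sym}(\widehat P_1,\dots,\widehat P_K)$. Since $\widehat S$ is symmetric, we take these to be eigenvectors ordered by the modulus of the eigenvalue, with ties broken by any rule.

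The *average estimator* $\bar{\mathcal J}$ is spanned by the $r$ leading eigenvectors of $K^{-1}\sum_k\widehat P_k$. Equivalently, it belongs to the $r$ smallest eigenvalues of $\widehat H=\sum_k\widehat Q_k$, where $\widehat Q_k=I-\widehat P_k$.

The error of an estimate $\mathcal A$ is $\|P_{\mathcal A}-P_{\mathcal J}\|$, the sine of the largest principal angle. The *worst-case error* is its supremum over all $n$ and all subspaces satisfying Assumptions 1 and 2, for given $K,\theta,\varepsilon,r$. The following elementary lemma sets the benchmark.

**Lemma 2.1** (Minimax error). *The average estimator has error at most $2\delta$. Every estimator based on $\widehat P_1,\dots,\widehat P_K$ has worst-case error at least $\min(\delta,1)/4$.*

All proofs are in Appendix A.

## 3. The Limits of the Product of Projections

### 3.1 The product as a function of the average

We first show that a symmetrized product is close to a function of the sum of its factors, provided that no single factor is influential.

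**Theorem 3.1** (Exponential approximation). *Let $Q_1,\dots,Q_K$ be positive contractions, and let $H=\sum_kQ_k$. Then*
$$
\big\|\operatorname{sym}(I-Q_1,\dots,I-Q_K)-e^{-H}\big\|\le15\,\ell,\qquad
\ell=\max_k\big\|Q_k^{1/2}(I+H)^{-1}Q_k^{1/2}\big\|.
$$

The quantity $\ell$ is a block version of the largest ridge leverage score (Alaoui and Mahoney, 2015). The factors need not be close to the identity, so the theorem applies to projections.

In our setting $\ell\lesssim(1+\lambda)/\Lambda$. The matrix $e^{-\widehat H}$ has the same eigenvectors as the average of the projections. For large $\Lambda$, the wider gap of the product is therefore essentially a rescaling of eigenvalues. The same rescaling can shrink a joint eigenvalue to about $e^{-\lambda}$, which meets the approximation error when $\lambda\approx\log\Lambda$.

### 3.2 Deterministic analysis below the threshold

**Theorem 3.2** (Optimal error). *Suppose Assumptions 1 and 2 hold, and that either $r=1$ or $K\varepsilon^2\le L-2\log L$. Then*
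$$
\|P_{\widehat{\mathcal J}}-P_{\mathcal J}\|\lesssim\varepsilon/\sqrt\theta .
$$
*If $K\varepsilon^2\le L-2\log L$ and $K\theta$ exceeds an absolute constant, then also*
$$
\|P_{\widehat{\mathcal J}}-P_{\bar{\mathcal J}}\|\lesssim\frac{\varepsilon}{\sqrt\theta}\cdot\frac{(1+K\varepsilon^2)^{1/2}\,e^{K\varepsilon^2}}{K\theta}.\tag{1}
$$

By Lemma 2.1, the first bound is minimax optimal. For comparison, the two-view bound of Sergazinov et al. (2024) gives $O(\varepsilon/\theta)$ under the same assumptions.

The second factor in (1) is $O(L^{-3/2})$. Thus, as $K\theta\to\infty$, the product and the average differ by a vanishing fraction of the minimax error throughout this range.

### 3.3 Breakdown above the threshold

**Theorem 3.3** (Breakdown). *There is an absolute constant $C$ with the following property. If $r\ge2$, $K\theta\ge C$ and*
$$
K\varepsilon^2\ge L+4\log L,
$$
*then the worst-case error of the product estimator is at least $1/\sqrt2$. If the eigenvectors of $\widehat S$ are ordered by signed eigenvalue instead, the worst-case error is $1-o(1)$ as $K\theta\to\infty$. For $\theta>1/L$, the examples have no individual signals.*

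For instance, take $\theta=1$ and $\varepsilon^2=2(\log K)/K$. Each single view then estimates $\mathcal J$ consistently, and so does the average. The symmetrized product does not.

The construction has two joint directions. Most views estimate the first exactly and the second with error, so the product damps the second by a factor $e^{-\mu}$, where $\mu$ can be nearly $K\varepsilon^2$. A group of $m\lesssim K\theta$ views mixes the two directions, half with each sign. The mixing cancels exactly in the average.

In the product, a vector can move to the first direction early, avoid the damping, and move back late. The two moves use distinct views, whose signs have correlation $-1/(m-1)$. The second joint eigenvalue is therefore a positive term of order $e^{-\mu}$ minus a term of order $1/(m\mu^2)$. It changes sign near $\mu=\log m$, and the estimator fails during this crossing.

### 3.4 Breakdown under Gaussian noise

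The example above is tuned to reach the exact threshold. The next result shows that failure needs no tuning.

**Assumption 3** (Gaussian model). Each view is $Y_k=\sqrt n\,(s_1u_1v_{k1}^\top+s_2u_2v_{k2}^\top)+Z_k\in\mathbb R^{n\times n}$, where $s_1>s_2>1$ are fixed. The pairs $(u_1,u_2)$ and $(v_{k1},v_{k2})$ are orthonormal. All entries of $Z_1,\dots,Z_K$ are independent standard normal variables. The matrix $\widehat P_k$ projects onto the two leading left singular vectors of $Y_k$.

**Theorem 3.4** (Exact limit under Gaussian noise). *Suppose Assumption 3 holds, and put $\rho_j=1-s_j^{-2}$. Fix $K$ and let $n\to\infty$. The error of the average converges in probability to*
$$
\left\{\frac{1-\rho_2}{1+(K-1)\rho_2}\right\}^{1/2}.
$$
*The error of the product converges in probability to $1$ if*
$$
(K-1)\{1+(K-1)\rho_2\}<(1-\rho_1)(\rho_1/\rho_2)^{K-1}.\tag{2}
$$
*Under the reverse strict inequality, it has the same limit as the error of the average.*

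Condition (2) holds for all large $K$, however strong the signals are. The table evaluates the limiting errors for $s_1=3$ and $s_2=1.5$.

| Number of views | 2 | 8 | 16 | 17 | 100 |
|---|---|---|---|---|---|
| Average | 0.53 | 0.30 | 0.22 | 0.21 | 0.09 |
| Product | 0.53 | 0.30 | 0.22 | 1 | 1 |

## 4. Conclusion

The guarantee for the product of projections can be improved to the minimax rate. For joint rank at least two, this is possible only until $K\varepsilon^2$ reaches $\log(K\theta)$. The average achieves the same rate without that restriction, so it is the safer choice when there are many views.

Our bounds locate the threshold within $O(\log\log K\theta)$, and its exact second-order term remains open. They also take the joint rank as given, and so do not address the use of pairwise products for rank selection and diagnostics.

## References

Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS* 28.

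Albar, W., Junge, M. and Zhao, M. (2017). Noncommutative versions of the arithmetic-geometric mean inequality. arXiv:1703.00546.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 120–135.

De Sa, C. (2020). Random reshuffling is not always better. *NeurIPS* 33.

Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166, 241–265.

Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 052331.

Halmos, P. R. (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 125–134.

Lai, Z. and Lim, L.-H. (2020). Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*. arXiv:2006.01510.

Li, J. and Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.

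Liu, Z. (2026). A graph-theoretic approach to matrix AM-GM: counterexamples and sharp exponential bounds. arXiv:2611.07649.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7, 523–542.

Peng, B. (2026). A resolution of the SS–RS–GD inequalities. arXiv:2607.22620.

Recht, B. and Ré, C. (2012). Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184.

Sergazinov, R., Taeb, A. and Gaynanova, I. (2024). A spectral method for multi-view subspace learning using the product of projections. arXiv:2410.19125.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Sun, R., Luo, Z.-Q. and Ye, Y. (2020). On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.* 45, 233–271.

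*Tight complexity of randomly permuted coordinate descent* (2026). arXiv:2612.09654.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## Appendix A. Technical details

### A.1 Proof of Lemma 2.1

Our examples use the following construction. Let $A_1,\dots,A_K$ be positive contractions on a Euclidean space $\mathcal C$, called the core. Adjoin $K$ orthogonal copies of $\mathcal C$, called private blocks. Let $V_ky$ have core component $A_k^{1/2}y$, $k$th private component $(I-A_k)^{1/2}y$, and no other components. Then $V_k$ is an isometry, so $\widehat P_k=V_kV_k^\top$ is a projection.

**Lemma A.1.** *Let $\mathcal J\subset\mathcal C$ satisfy $u^\top(I-A_k)u\le\varepsilon^2$ for all unit $u\in\mathcal J$ and all $k$. Then Assumption 2 holds with $\mathcal I_k=\operatorname{col}(\widehat P_k)\cap\mathcal J^\perp$. For $y\in\mathcal C$, the core component of $\widehat Sy$ is $\operatorname{sym}(A_1,\dots,A_K)y$, and its $k$th private component is*
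$$
K^{-1}(A_k-A_k^2)^{1/2}\operatorname{sym}(A_j:j\ne k)\,y .
$$

*Proof.* The range of $\widehat P_k$ is the orthogonal sum of $\widehat P_k\mathcal J$ and $\mathcal I_k$. Since $\varepsilon<1$, the space $\widehat P_k\mathcal J$ has the same dimension as $\mathcal J$. Hence
$$
\|P_k-\widehat P_k\|=\|P_{\mathcal J}-P_{\widehat P_k\mathcal J}\|=\|\widehat Q_kP_{\mathcal J}\|\le\varepsilon.
$$
For $k\ne l$ we have $V_k^\top V_l=A_k^{1/2}A_l^{1/2}$, so
$$
\widehat P_{\pi(1)}\cdots\widehat P_{\pi(K)}=V_{\pi(1)}A_{\pi(1)}^{1/2}A_{\pi(2)}\cdots A_{\pi(K-1)}A_{\pi(K)}^{1/2}V_{\pi(K)}^\top.\tag{3}
$$
Averaging over $\pi$ gives the two formulas. ∎

*Proof of Lemma 2.1.* **Upper bound.** The stacked matrices $(I-P_k)_k$ and $(\widehat Q_k)_k$ differ by at most $\sqrt\lambda$ in norm. Assumption 1 therefore gives, for unit $x$,
$$
\sqrt\Lambda\,\|P_{\mathcal J^\perp}x\|\le(x^\top\widehat Hx)^{1/2}+\sqrt\lambda,
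\qquad\text{and}\qquad x^\top\widehat Hx\le\lambda\ \text{ if }x\in\mathcal J.\tag{4}
$$
By the second inequality, $\widehat H$ has $r$ eigenvalues at most $\lambda$. By the first, $\|P_{\mathcal J^\perp}x\|\le2\delta$ for unit $x\in\bar{\mathcal J}$.

**Lower bound.** We may take $r=1$, since we can append coordinates that belong to $\mathcal J$ and to every estimated subspace. Let $\sin\psi=\min(\delta,1)/2$, and let $\mathcal J_\pm$ be spanned by $(\cos\psi,\pm\sin\psi)$. It suffices to give estimated projections compatible with both. One of the two errors is then at least $\frac12\sin2\psi\ge\min(\delta,1)/4$.

If $\theta>1/4$, let every $\widehat P_k$ project onto $(1,0)$, and take $\mathcal I_k=\{0\}$. This is admissible because $\sin\psi\le\varepsilon$.

If $\theta\le1/4$, apply Lemma A.1 with $A_k=\operatorname{diag}(1,1-4\theta)$, noting that $4\theta\sin^2\psi\le\varepsilon^2$. Each $\mathcal I_k$ is spanned by a unit vector whose core component does not depend on $k$. Its private component has squared norm
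$$
\beta=\frac{4\theta}{1+(1-4\theta)\tan^2\psi}\ge3\theta .
$$
Thus $\|K^{-1}\sum_kP_{\mathcal I_k}\|=1-\beta(1-1/K)\le1-\theta$. ∎

### A.2 Proof of Theorem 3.1

We represent $S=\operatorname{sym}(I-Q_1,\dots,I-Q_K)$ by a dissipative differential equation on $\mathbb R^n\otimes(\mathbb R^2)^{\otimes K}$.

For $T\subset\{1,\dots,K\}$, let $e_T$ be the basis tensor with the second basis vector of $\mathbb R^2$ in the positions $k\in T$ and the first elsewhere. Write $\Psi=\sum_T\Psi_T\otimes e_T$, and abbreviate $\Psi_{\{k\}}$ to $\Psi_k$. Matrices of size $n$ act on the first factor. For a $2\times2$ matrix $B$, let $B^{(k)}$ act on the $k$th copy of $\mathbb R^2$. Let $\mathsf N$ multiply $\Psi_T$ by $|T|$. For $t\in[0,1]$, define
$$
b=\Big(\frac{5-4t}{1+4t}\Big)^{1/2},\qquad
B=\begin{pmatrix}-1&1/b\\-b&1\end{pmatrix},\qquad
G=\sum_kQ_kB^{(k)}+\frac{b'}b\,\mathsf N .
$$
Then $b^{\pm1}\le\sqrt5$ and $\|B\|\le3$. With $h=(1/b-b)/2$, direct calculation gives
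$$
-\frac{b'}b=\frac{12}{(5-4t)(1+4t)}=\frac43(1+h^2).
$$

**Lemma A.2.** *(i) For arbitrary matrices $Q_k$, the solution of $\Psi'=G\Psi$ with $\Psi(0)=v\otimes e_\emptyset$ satisfies $\Psi_\emptyset(1)=Sv$.*

*(ii) If the $Q_k$ are positive contractions, then for every $\Psi$,*
$$
\langle\Psi,G\Psi\rangle\le-\mathcal E(\Psi)/6,\qquad \mathcal E(\Psi)=\langle\Psi,(H+\mathsf N)\Psi\rangle .
$$
*In particular, $\|S\|\le e^{-a/6}$ whenever $H\succeq aI$.*

*Proof.* (i) Let $M=\begin{pmatrix}-1&1\\-1&1\end{pmatrix}$. Differentiation shows that
$$
\Psi(t)=b^{\mathsf N}\exp\Big(t\sum_kQ_kM^{(k)}\Big)(v\otimes e_\emptyset).
$$
The $M^{(k)}$ commute and $M^2=0$, so terms with a repeated index vanish. Therefore
$$
\Psi_\emptyset(1)=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{k_1,\dots,k_j\text{ distinct}}Q_{k_1}\cdots Q_{k_j}v .
$$
This equals $Sv$, because $j$ given indices occur in a given relative order with probability $1/j!$.

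(ii) Split $\Psi$ into $(\Psi^0,\Psi^1)$ along the $k$th copy of $\mathbb R^2$. The contribution of index $k$ to $\langle\Psi,G\Psi\rangle$ is
$$
-\langle\Psi^0,Q_k\Psi^0\rangle+2h\langle\Psi^0,Q_k\Psi^1\rangle+\langle\Psi^1,Q_k\Psi^1\rangle-\tfrac43(1+h^2)\|\Psi^1\|^2 .
$$
The cross term is at most $\frac34\langle\Psi^0,Q_k\Psi^0\rangle+\frac43h^2\|\Psi^1\|^2$. The contribution is thus at most
$$
-\tfrac14\langle\Psi^0,Q_k\Psi^0\rangle-\tfrac13\|\Psi^1\|^2\le-\tfrac16\big\{\langle\Psi,Q_k\Psi\rangle+\|\Psi^1\|^2\big\}.
$$
Summing over $k$ proves the inequality. The bound on $\|S\|$ follows from (i) and Grönwall's inequality. ∎

*Proof of Theorem 3.1.* For unit vectors $v,w$, write $v_t=e^{-tH}v$ and $w_t=e^{-tH}w$. Then $\int_0^1v_t^\top Hv_t\,dt\le1/2$, and likewise for $w$. The remainder $\Phi=\Psi-v_t\otimes e_\emptyset$ satisfies
$$
\Phi'=G\Phi+f,\qquad \Phi(0)=0,\qquad f=-b\sum_kQ_kv_t\otimes e_{\{k\}}.\tag{5}
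$$
In particular, $\Phi_\emptyset'=-H\Phi_\emptyset+b^{-1}\sum_kQ_k\Phi_k$. Hence
$$
w^\top(S-e^{-H})v=\int_0^1b^{-1}\sum_k\langle Q_kw_{1-t},\Phi_k\rangle\,dt.\tag{6}
$$
We have $\sum_kQ_k(I+H)^{-1}Q_k\preceq\ell H$ and $\sum_k\Phi_k^\top(I+H)\Phi_k\le\mathcal E(\Phi)$. The Cauchy–Schwarz inequality gives, for all $y$ and $\Phi$,
$$
\Big|\sum_k\langle Q_ky,\Phi_k\rangle\Big|\le(\ell\,y^\top Hy)^{1/2}\,\mathcal E(\Phi)^{1/2}.\tag{7}
$$
Take the inner product of (5) with $\Phi$ and integrate. By Lemma A.2 and (7),
$$
\frac16\int_0^1\mathcal E(\Phi)\le(5\ell/2)^{1/2}\Big\{\int_0^1\mathcal E(\Phi)\Big\}^{1/2}.
$$
Thus $\{\int\mathcal E(\Phi)\}^{1/2}\le6(5\ell/2)^{1/2}$. Applying (7) once more bounds the modulus of (6) by $6\cdot5\ell/2=15\ell$. ∎

### A.3 Proof of Theorem 3.2

To keep the optimal rate up to the threshold, we need a finer bound on the off-diagonal block.

**Lemma A.3.** *In the setting of Theorem 3.1, let $\Pi$ be a spectral projection of $H$. Suppose that $H\preceq\lambda_0I$ on its range, that $H\succeq\Lambda_0I\succ0$ on its kernel, and that $\|Q_k^{1/2}\Pi\|\le\delta_0$ for all $k$. Then*
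$$
\|\Pi S\Pi^\perp\|\lesssim\frac{\sqrt{\lambda_0}}{\Lambda_0^{3/2}}+\sqrt\ell\,\Big(\frac{\delta_0}{\sqrt{\Lambda_0}}+\frac{\sqrt{\lambda_0}}{\Lambda_0}\Big).
$$

*Proof.* Take unit vectors with $\Pi v=0$ and $\Pi w=w$, so that (6) equals $w^\top Sv$. Diagonalizing $H$ gives $\int_0^1e^{\Lambda_0t/12}v_t^\top Hv_t\,dt\le1$. Also
$$
\|f\|^2\le5v_t^\top Hv_t,\qquad \|\Pi f\|^2\le5\delta_0^2\,v_t^\top Hv_t .
$$
Write $\Phi=\Xi+\Omega$, where both terms start at zero and
$$
\Xi'=\Pi^\perp(G\Xi+f),\qquad \Omega'=G\Omega+g,\qquad g=\Pi f+\Pi G\Xi .
$$

Since $\Pi\Xi=0$, the quantity $E=\langle\Xi,H\Xi\rangle$ is at least $\Lambda_0\|\Xi\|^2$. By Lemma A.2,
$$
(\|\Xi\|^2)'\le-E/3+2(E/\Lambda_0)^{1/2}\|f\|\le-E/6+6\|f\|^2/\Lambda_0 .
$$
Multiplying by $e^{\Lambda_0t/12}$ and integrating gives $\int e^{\Lambda_0t/12}E\lesssim1/\Lambda_0$. The Cauchy–Schwarz inequality in $t$ now yields
$$
\int E^{1/2}\lesssim1/\Lambda_0,\qquad\int\|\Pi f\|\lesssim\delta_0/\sqrt{\Lambda_0}.
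$$

For a unit vector $\Theta=\Pi\Theta$,
$$
|\langle\Theta,G\Xi\rangle|\le3\sum_k\|Q_k^{1/2}\Theta\|\,\|Q_k^{1/2}\Xi\|\le3(\lambda_0E)^{1/2}.
$$
Consequently $\eta=\int\|g\|\lesssim\delta_0/\sqrt{\Lambda_0}+\sqrt{\lambda_0}/\Lambda_0$. Lemma A.2 gives $\frac12(\|\Omega\|^2)'\le-\mathcal E(\Omega)/6+\|\Omega\|\|g\|$. It follows that $\|\Omega\|\le\eta$ and $\int\mathcal E(\Omega)\le6\eta^2$.

The contribution of $\Xi$ to (6) is at most $\sqrt{5\lambda_0}\int\|\Xi\|\lesssim\sqrt{\lambda_0}/\Lambda_0^{3/2}$. By (7), the contribution of $\Omega$ is $O(\sqrt\ell\,\eta)$. ∎

*Proof of Theorem 3.2.* Let $\Lambda_*$ be a sufficiently large absolute constant. We treat three cases.

**Case 1: $\Lambda\le\Lambda_*$.** Let $S=\operatorname{sym}(P_1,\dots,P_K)$ and $\gamma=1-e^{-\Lambda/6}\gtrsim\Lambda$. The matrix $S$ is the identity on $\mathcal J$. By Lemma A.2, it has norm at most $1-\gamma$ on the invariant subspace $\mathcal J^\perp$.

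Fix a unit vector $v$ and a sign $s$. Put $W=P_1\cdots P_K$ and $\widehat W=\widehat P_1\cdots\widehat P_K$, and let $x_k=P_{k-1}\cdots P_1v$ and $y_k=\widehat P_{k+1}\cdots\widehat P_Kv$. We have $\widehat P_k-P_k=(I-P_k)\widehat P_k-P_k\widehat Q_k$, and both terms have norm at most $\varepsilon$. Telescoping gives
$$
|v^\top(\widehat W-W)v|\le\varepsilon\sum_k\big\{\|(I-P_k)x_k\|+\|\widehat Q_ky_k\|\big\}.
$$
By Pythagoras' theorem, $\sum_k\|(I-P_k)x_k\|^2=1-\|W^\top v\|^2\le2(1-s\,v^\top Wv)$. The same bound holds for the $y_k$, with $\widehat W$ in place of $W$.

Set $\alpha=1-s\,v^\top Sv$ and $\widehat\alpha=1-s\,v^\top\widehat Sv$. Averaging over orders and using the Cauchy–Schwarz inequality gives $|\widehat\alpha-\alpha|\le\sqrt{2\lambda}(\sqrt\alpha+\sqrt{\widehat\alpha})$. Equivalently,
$$
|\sqrt{\widehat\alpha}-\sqrt\alpha|\le\sqrt{2\lambda}.\tag{8}
$$

We claim that the error is at most $(8\lambda/\gamma)^{1/2}\lesssim\delta$. We may assume $\gamma>8\lambda$. Taking $s=1$ and $v\in\mathcal J$ in (8) shows that $\widehat S$ has $r$ eigenvalues at least $1-2\lambda$. Taking $s=-1$, for which $\alpha\ge\gamma$, shows that all its eigenvalues exceed $-(1-2\lambda)$. Hence every unit $v\in\widehat{\mathcal J}$ has $v^\top\widehat Sv\ge1-2\lambda$. By (8), $\gamma\|P_{\mathcal J^\perp}v\|^2\le1-v^\top Sv\le8\lambda$, which proves the claim.

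**Case 2: $\Lambda>\Lambda_*$ and $\lambda\le L-2\log L$.** Here $(1+\lambda)e^\lambda/\Lambda\lesssim1/L$, and $\delta<1/2$. Let $\Pi=P_{\bar{\mathcal J}}$. By (4), the $r$ smallest eigenvalues of $\widehat H$ are at most $\lambda$, and the others are at least $\Lambda/4$. By Lemma 2.1, $\|\widehat Q_k\Pi\|\le\varepsilon+2\delta\le3\delta$. For the family $(\widehat Q_k)$, therefore,
$$
\ell\le9\delta^2+4/\Lambda\le9(1+\lambda)/\Lambda .
$$
Theorem 3.1 shows that the $r$th singular value of $\widehat S$ is at least $e^{-\lambda}-15\ell\ge\frac34e^{-\lambda}$. It also gives $\|\Pi^\perp\widehat S\Pi^\perp\|\le e^{-\Lambda/4}+15\ell\le\frac14e^{-\lambda}$. Lemma A.3 gives
$$
\|\Pi^\perp\widehat S\Pi\|\lesssim\delta(1+\lambda)^{1/2}/\Lambda .
$$
Let $U$ hold the selected eigenvectors, so that $\widehat SU=U\Sigma$ with $\Sigma$ diagonal. Applying $\Pi^\perp$ to this identity gives
$$
\tfrac34e^{-\lambda}\|\Pi^\perp U\|\le\|\Pi^\perp\widehat S\Pi\|+\tfrac14e^{-\lambda}\|\Pi^\perp U\| .
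$$
This proves (1). The first bound of the theorem then follows from Lemma 2.1.

**Case 3: $\Lambda>\Lambda_*$ and $r=1$.** We may assume that $\delta$ is below a small absolute constant. We remove the exponential decay by rescaling each factor.

*Rescaling.* Let $u$ maximize $\prod_ku^\top\widehat P_ku$ over the unit sphere. Put $\Pi=uu^\top$ and $q_k=u^\top\widehat Q_ku$. Comparison with a unit vector of $\mathcal J$ gives
$$
\sum_kq_k\le-K\log(1-\varepsilon^2)\le2\lambda .
$$
It follows from (4) that $\|P_{\mathcal J^\perp}u\|\le3\delta$, that $q_k\le16\delta^2$, and that $x^\top\widehat Hx\ge\Lambda/4$ for unit $x\perp u$.

Define $\widetilde Q_k=I-\widehat P_k/(1-q_k)$. Then $\widetilde S=\operatorname{sym}(I-\widetilde Q_1,\dots,I-\widetilde Q_K)$ is a positive multiple of $\widehat S$. Moreover,
$$
\widetilde Q_k=R_k-D_k+z_ku^\top+uz_k^\top,
$$
where
$$
R_k=\Pi^\perp\widehat Q_k\Pi^\perp,\qquad D_k=\frac{q_k\,\Pi^\perp\widehat P_k\Pi^\perp}{1-q_k},\qquad z_k=\frac{\Pi^\perp\widehat Q_ku}{1-q_k}.
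$$
The first-order condition for $u$ is $\sum_kz_k=0$. Using $\widehat Q_kuu^\top\widehat Q_k\preceq q_k\widehat Q_k$, we also have
$$
\sum_k\|D_k\|\lesssim\lambda,\qquad\sum_k\|z_k\|^2\lesssim\lambda,\qquad z_kz_k^\top\preceq O(\delta^2)R_k.\tag{9}
$$

*Dissipation.* Put $R=\sum_kR_k\succeq(\Lambda/4)\Pi^\perp$ and $\mathcal E=\langle\Psi,(R+\mathsf N)\Psi\rangle$. Let $\widetilde G$ be the generator built from the $\widetilde Q_k$. We claim that
$$
\langle\Psi,\widetilde G\Psi\rangle\le-\mathcal E/12+\|\Psi\|^2.\tag{10}
$$
By Lemma A.2, the terms $R_k$ and $\mathsf N$ together contribute at most $-\mathcal E/6$. The terms $D_k$ contribute $O(\lambda\|\Pi^\perp\Psi\|^2)=O(\delta^2\mathcal E)$.

For the remaining terms, define $\xi,\zeta^k\in(\mathbb R^2)^{\otimes K}$ by $\xi_T=u^\top\Psi_T$ and $\zeta^k_T=z_k^\top\Psi_T$. Their contribution is $\sum_k\langle\zeta^k,(B+B^\top)^{(k)}\xi\rangle$. Since $\sum_k\zeta^k=0$, we may replace $B+B^\top$ by
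$$
B+B^\top+2I=\begin{pmatrix}0&2h\\2h&4\end{pmatrix}.
$$
By (9), the second column of this matrix contributes at most a constant times
$$
\Big(\sum_k\|\zeta^k\|^2\Big)^{1/2}\langle\xi,\mathsf N\xi\rangle^{1/2}\lesssim\delta\,\mathcal E .
$$
The first column contributes $2h\sum_T\sum_{k\notin T}\xi_T\,z_k^\top\Psi_{T\cup\{k\}}$. Its modulus is at most a constant times
$$
\Big\{\sum_T\sum_k(|T|+1)\xi_T^2\|z_k\|^2\Big\}^{1/2}
\Big\{\sum_T\sum_{k\notin T}\frac{\|\Pi^\perp\Psi_{T\cup\{k\}}\|^2}{|T|+1}\Big\}^{1/2}
\lesssim\{\lambda(\mathcal E+\|\Psi\|^2)\}^{1/2}(\mathcal E/\Lambda)^{1/2}.
$$
This is $O\{\delta(\mathcal E+\|\Psi\|^2)\}$. For small $\delta$, (10) follows.

*Conclusion.* The matrix $\widetilde H=\sum_k\widetilde Q_k=R-\sum_kD_k$ satisfies $\widetilde Hu=0$ and $\widetilde H\succeq R/2$. Use (5) for the family $(\widetilde Q_k)$, with $v_t=e^{-t\widetilde H}v$. Its source satisfies $|\langle f,\Phi\rangle|\le\{5\,\mathcal V(v_t)\,\mathcal E(\Phi)\}^{1/2}$, where
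$$
\mathcal V(y)=\sum_ky^\top\widetilde Q_k(I+R)^{-1}\widetilde Q_ky .
$$
By (10) and Grönwall's inequality,
$$
\|(\widetilde S-e^{-\widetilde H})v\|^2\le\|\Phi(1)\|^2\lesssim\int_0^1\mathcal V(v_t)\,dt .
$$
By (9), $\mathcal V(u)\lesssim\delta^2$, and $\mathcal V(y)\lesssim(\delta^2+1/\Lambda)\,y^\top Ry$ for $y\perp u$. Also $\int v_t^\top Rv_t\le1$ for unit $v$. Therefore
$$
\|\widetilde Su-u\|\lesssim\delta,\qquad\|\widetilde S\Pi^\perp\|\le e^{-\Lambda/8}+O(\delta+\Lambda^{-1/2})\le\tfrac14 .
$$
The largest eigenvalue modulus of $\widetilde S$ is thus at least $3/4$. As in Case 2, a corresponding unit eigenvector $v$ satisfies $\|\Pi^\perp v\|\le2\|\Pi^\perp\widetilde Su\|\lesssim\delta$. Since $\|P_{\mathcal J^\perp}u\|\le3\delta$, the proof is complete. ∎

### A.4 Proof of Theorem 3.3

We describe the case $r=2$. For larger $r$, append $r-2$ coordinates belonging to $\mathcal J$ and to every estimated subspace. The matrix $\widehat S$ is the identity on them, and the argument is unchanged. All $o(1)$ terms refer to $\Lambda\to\infty$, uniformly in the other parameters.

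**Construction.** Set
$$
m=2\lceil K\min(\theta,1/L)\rceil,\qquad m'=2\lceil K/L\rceil,\qquad m''=K-m-m'-2 .
$$
Then $m\to\infty$ and $\log m\le L+1$. Also $m\le m'\le m''=K\{1-O(1/L)\}$. Let $\mu$ range over $[0,\mu_*]$, where $\mu_*=\log m+3\log\log m$.

Define $d\times d$ matrices $C,D$ and a unit vector $u$ as follows.

- If $\theta>1/L$, let $d=1$, $C=1/m$, $D=1$ and $u=1$.
- If $\theta\le1/L$, let $d=2$ and choose unit vectors with $x^\top q=1-2/m$. Let $C=xx^\top/2$ and $D=I-\{m/(2m')\}qq^\top$, and take $u\perp x$.

Let $\Gamma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Apply Lemma A.1 with core $\mathbb R^2\otimes\mathbb R^d$, joint subspace $\mathcal J=\mathbb R^2\otimes u$, and the following positive contractions.

| Group | Number of views | Contraction |
|---|---|---|
| 1 | $m/2$ for each sign | $I-I_2\otimes C\pm\Gamma\otimes C$ |
| 2 | $m'$ | $I_2\otimes D$ |
| 3 | $m''$ | $\operatorname{diag}(1,1-\mu/m'')\otimes I_d$ |
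| 4 | $2$ | $(1-1/K)I$ |

**The assumptions hold.** On unit vectors of $\mathcal J$, the form $I-A_k$ is at most $2/m'\le L/K$ in groups 1 and 2. For $d=2$, this uses $Cu=0$ and $(q^\top u)^2\le4/m$. In group 3 the form is at most
$$
\mu_*/m''\le\{L+3\log L+O(1)\}/K,
$$
and in group 4 it equals $1/K$. All these values are at most $\varepsilon^2$, so Assumption 2 holds.

If $d=1$, every $\mathcal I_k$ is zero and Assumption 1 is immediate. If $d=2$, the contractions of group 1 are projections whose ranges contain $\mathcal J$. Thus $P_k=\widehat P_k$ for those views. Their sum $\sum(I-P_k)$ equals $(m/2)I_2\otimes xx^\top$ on the core and $mI$ on the private blocks. It is at least $K\theta$ on $\mathcal J^\perp$, which gives Assumption 1.

**Behaviour to first order.** Put $H_0=mC+m'(I-D)$. If $d=1$, then $H_0=1$, and we set $w=1$. If $d=2$, then $H_0=(m/2)(xx^\top+qq^\top)$ has eigenvalues $1$ and $m-1$. We let $w$ be a unit eigenvector for the eigenvalue $1$, so that $(w^\top x)^2=1/m$. In both cases, for a suitable sign of $w$,
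$$
H_0w=w,\qquad w^\top mCw\ge1/2,\qquad\|w-u\|=o(1).
$$
Let $S^\circ$ be the symmetrized product of the contractions in groups 1 to 3. The core block of $\widehat S$ is $(1-1/K)^2S^\circ$. Define
$$
H(z)=I_2\otimes H_0+\operatorname{diag}(0,\mu)\otimes I_d-z\,\Gamma\otimes mC .
$$
Each factor of $S^\circ$ occurs at least $m/2$ times, so $\ell\le2/m$ in Theorem 3.1. Hence $S^\circ=e^{-H(0)}+O(1/m)$. This has two consequences.

(a) *For every $\mu$, $\widehat S$ has rank at least two.* First, $S^\circ\ne0$, because $e^{-H(0)}$ has the eigenvalue $e^{-1}$. Next, $\widehat S$ commutes with the exchange of the two private blocks of group 4. It is nonzero on the symmetric subspace, which contains the core. By (3), its diagonal private blocks vanish, and the block linking the two views of group 4 is a nonzero multiple of $S^\circ$. So it is also nonzero on the antisymmetric subspace.

(b) *At $\mu=0$, we have $\widehat Sy=e^{-1}y+o(1)$ for all unit $y\in\mathcal J$.* This holds for the core component by the approximation above. The private components have total norm at most $K^{-1/2}$, by Lemma A.1.

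**A negative joint eigenvalue.** Now take $\mu=\mu_*$ and $y=(0,1)^\top\otimes w$. Let $F(z)=\sum_jF_jz^j$ be obtained from $S^\circ$ by replacing every factor of group 1 with $I-I_2\otimes C+z\,\Gamma\otimes C$. Since $0\preceq C\preceq I/2$, this factor is a contraction for all complex $|z|\le1$. Cauchy's estimate and direct expansion give
$$
\|F_j\|\le\min\Big\{1,\binom mj2^{-j}\Big\}.\tag{11}
$$

In a random order, the signs $\epsilon_1,\dots,\epsilon_m$ of group 1 form a uniform balanced sequence, independent of the positions of the groups. Thus $S^\circ=\sum_jc_jF_j$, where $c_j=\mathbb E(\epsilon_1\cdots\epsilon_j)$. The identity $\prod_i(1+t\epsilon_i)=(1-t^2)^{m/2}$ shows that $c_j=0$ for odd $j$, and that
$$
c_{2i}=(-1)^i\binom{m/2}i\Big/\binom m{2i},\qquad|c_{2i}|\le\binom m{2i}^{-1/2}.
$$
In particular, $\sum_{j=4}^{m-4}|c_j|=O(m^{-2})$. The terms with $j\ge m-3$ are exponentially small by (11). The damping in group 3 gives $\|F_0y\|\le e^{-\mu}$. Hence
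$$
S^\circ y=-\frac{F_2y}{m-1}+O(e^{-\mu}+m^{-2}).\tag{12}
$$

The same expansion applies when one view is deleted. If that view is in group 1, the coefficients become $c_j\pm c_{j+1}$. In every case $\|\operatorname{sym}(A_j:j\ne k)y\|\lesssim e^{-\mu}+1/m$. By Lemma A.1, the private components of $\widehat Sy$ have total norm $O(K^{-1/2}m^{-1})=O(m^{-3/2})$.

It remains to compute $F_2y$. Let $R(z)=F(z)-e^{-H(z)}$. The Hermitian part of $H(z)$ is positive semidefinite on the unit disc, so $\|R(z)\|\le2$ there. For real $z\in[-1,1]$, Theorem 3.1 gives $\|R(z)\|\le15/m$. The coefficient $R_2$ of $z^2$ satisfies
$$
R(z)+R(-z)-2R(0)=2R_2z^2+O(z^4).
$$
Taking $z=m^{-1/4}$ shows that $\|R_2\|\lesssim m^{-1/2}$. Expanding $e^{-H(z)}$ to second order by Duhamel's formula, we obtain $F_2y=(0,1)^\top\otimes g+O(m^{-1/2})$, where
$$
g=\int e^{-\mu(t_1+t_3)}\,e^{-t_1H_0}(mC)\,e^{-t_2H_0}(mC)\,e^{-t_3}w\;dt_1\,dt_2 .
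$$
The integral is over $t_1,t_2\ge0$ with $t_3=1-t_1-t_2\ge0$. Since $e^{-tH_0}\succeq e^{-t}ww^\top$,
$$
w^\top g\ge\frac1{4e}\int e^{-\mu(t_1+t_3)}\,dt_1\,dt_2\gtrsim\mu^{-2}.
$$
If $d=2$, the component of $g$ orthogonal to $w$ has norm at most
$$
\frac1{m-1}\cdot\frac m2\cdot\Big(\frac m2\,x^\top H_0^{-1}x\Big)\,|x^\top w|\le m^{-1/2},
$$
because $H_0\succeq(m/2)xx^\top$.

Combining these estimates with (12) and $e^{-\mu}=1/(m\log^3m)$ gives
$$
\widehat Sy=-\tau y+o(\tau),\qquad\tau\gtrsim1/(m\log^2m).
$$
So $y$ has a component of norm $o(1)$ in the span of the eigenvectors with nonnegative eigenvalue. As $y$ is within $o(1)$ of $\mathcal J$, we conclude:

(c) *At $\mu=\mu_*$, every invariant subspace on which $\widehat S\succeq0$ has error $1-o(1)$.*

**Conclusion.** The quadratic form of $\widehat S$ vanishes on each private block, so $\widehat S$ has at least two nonnegative eigenvalues. The claim about ordering by signed eigenvalue follows from (c).

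For the product estimator, suppose that its error is at most some $s<1/\sqrt2$ for every $\mu\in[0,\mu_*]$. Let $\varphi(\mu)$ be the smallest eigenvalue of $\widehat S_\mu$ on $\widehat{\mathcal J}_\mu$. By (b), at $\mu=0$ any unit eigenvector with nonpositive eigenvalue is nearly orthogonal to $\mathcal J$. Hence $\varphi(0)>0$. By (c), $\varphi(\mu_*)<0$.

The function $\varphi$ is continuous, however ties are broken. To see this, let $\mu_i\to\mu$ and pass to a subsequence along which $\widehat{\mathcal J}_{\mu_i}$ converges to some $\mathcal J'$. Then $\mathcal J'$ is invariant under $\widehat S_\mu$ and has error at most $s$. No unit $v\in\mathcal J'$ is orthogonal to $\widehat{\mathcal J}_\mu$, since otherwise
$$
(1-s^2)^{1/2}\le\|P_{\mathcal J}v\|\le s .
$$
Projection onto $\widehat{\mathcal J}_\mu$ therefore maps $\mathcal J'$ bijectively onto $\widehat{\mathcal J}_\mu$, and it commutes with $\widehat S_\mu$. The two restrictions of $\widehat S_\mu$ have the same eigenvalues, so $\varphi(\mu_i)\to\varphi(\mu)$.

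Thus $\varphi(\mu)=0$ for some $\mu$. At that point one of the two leading singular values is zero, which contradicts (a). ∎

### A.5 Proof of Theorem 3.4

Let $\widehat u_{kj}$ be the $j$th left singular vector of $Y_k$, with its sign chosen so that $u_j^\top\widehat u_{kj}\ge0$. We use the square Gaussian case of the results of Benaych-Georges and Nadakuditi (2012). For distinct $s_j>1$, it states that, in probability,
$$
(u_j^\top\widehat u_{kj})^2\to1-s_j^{-2},\qquad u_i^\top\widehat u_{kj}\to0\quad(i\ne j).
$$

The components of the $\widehat u_{kj}$ in $\mathcal J^\perp$ are independent across views, and their laws are invariant under rotations of $\mathcal J^\perp$. Their inner products across views therefore tend to zero. The Gram matrix of the vectors $u_j,\widehat u_{kj}$ thus converges to that of the configuration
$$
\widehat u_{kj}=\sqrt{\rho_j}\,u_j+\sqrt{1-\rho_j}\,f_{kj},
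$$
in which all $u_j$ and $f_{kj}$ are orthonormal. Up to an isometry, the vectors themselves converge to this configuration. Spectral projections for separated groups of eigenvalues are continuous, so it suffices to compute in the limit.

The limit splits into two orthogonal blocks, indexed by $j$. On block $j$,
$$
\widehat S=\frac{\rho_j^{K-1}}{K(K-1)}\sum_{k\ne l}\widehat u_{kj}\widehat u_{lj}^\top .
$$
The vector $\sum_k\widehat u_{kj}$ has eigenvalue $a_j$, and the vectors $\sum_kc_k\widehat u_{kj}$ with $\sum_kc_k=0$ have eigenvalue $-b_j$, where
$$
a_j=\rho_j^{K-1}\,\frac{1+(K-1)\rho_j}K,\qquad b_j=\rho_j^{K-1}\,\frac{1-\rho_j}{K(K-1)} .
$$
All other eigenvalues are zero.

The average has the same eigenvectors, with eigenvalues $\{1+(K-1)\rho_j\}/K>1/K$ and $(1-\rho_j)/K<1/K$. It therefore selects the two vectors $\sum_k\widehat u_{kj}$. The squared sine of the angle between such a vector and $u_j$ is $(1-\rho_j)/\{1+(K-1)\rho_j\}$, which is largest for $j=2$.

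For the product, we always have $a_1>a_2$ and $a_j>b_j$. If $a_2>b_1$, it selects the same two vectors as the average. Condition (2) says exactly that $a_2<b_1$. In that case both selected vectors lie in the first block, which is orthogonal to $u_2$, and the error is one. ∎
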